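# The Graphical Lasso Can Be Nearly Complete Before It Is Correct: A Lower Bound for StARS

Claude

*Autonomous unpublished manuscript*

**Abstract.** StARS tunes the graphical lasso by lowering the penalty until graphs fitted to subsamples of size $b$ disagree on more than a fraction $\beta$ of all pairs. Its guarantee assumes that the path stays stable until every true edge has entered. We show that this can fail for Gaussian models with bounded degree, bounded condition number, edge weights bounded below, and irrepresentability. We construct such models on which the population graphical lasso selects almost all pairs at one constant penalty, and exactly the true graph at all small penalties. If the grid contains that penalty, $b=\lfloor10\sqrt n\rfloor$, and the dimension satisfies $2\sqrt b\le p\le100\sqrt b$, then StARS with its default $\beta=0.05$ can miss almost all true edges. For $2\sqrt b\le p\le b^{3/2}/\log^3b$ and grids of polynomial size, we prove that the smallest cut point preventing such early stopping has exact order $\sqrt{b\log(p/\sqrt b)}/p$. The results are asymptotic, and the constants in the construction are large.

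## 1 Introduction

The graphical lasso, or glasso, estimates a conditional independence graph by penalized likelihood. It returns a path of graphs, from which the user must choose one. Under the conditions of Ravikumar et al. (2011) the path contains the true graph, so the remaining difficulty is to find it.

Liu, Roeder and Wasserman (2010) proposed StARS for this purpose. The method starts from the empty graph and stops just before the instability across subsamples first exceeds a cut point $\beta$. They established partial sparsistency, meaning that no true edge is missed, under two assumptions on the path. Two improvements are natural. One is to derive those assumptions from the standard conditions for the glasso. The other is to shrink $\beta$ to about $1/p$, since a constant cut point tolerates order $p^2$ unstable edges when the truth may have only order $p$.

We show that both are impossible, and we determine how far $\beta$ can be lowered. Put
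$$\beta^*=\frac{\sqrt{b\log(p/\sqrt b)}}{p}.$$
For bounded-degree models satisfying the standard conditions, with large enough constants, we prove three results.

1. Even with the exact covariance as input, the glasso can select a $1-\epsilon$ fraction of all pairs at a constant penalty $\lambda_0$.
2. At $p\approx5\sqrt b$, the instability at $\lambda_0$ can be within $\epsilon$ of its largest possible value, $1/2$. On a grid containing $\lambda_0$, every fixed cut point below $1/2$ can therefore fail.
3. For $2\sqrt b\le p\le b^{3/2}/\log^3b$, the worst-case instability at $\lambda_0$ has exact order $\beta^*$. A lower bound of order $\sqrt{b\log b}/p$ persists for all larger $p$ with $\log p=o(b)$.

Earlier negative results are of a different kind. Meinshausen (2008) and Heinävaara et al. (2016) give models on which the glasso itself is inconsistent, whereas on our models it is consistent. Lyu et al. (2024) prove that cross-validation is inconsistent for neighborhood selection. Müller, Bonneau and Kurtz (2016) suggest that no StARS cut point suits all graph topologies. Ben-David, von Luxburg and Pál (2006) show that instability in clustering can reflect ties rather than error. We use that idea, and the main work is to create order $p^2$ near-ties in a bounded-degree, well-conditioned model. We know of no earlier lower bound on the cut point for this class.

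Section 2 reviews the glasso and the standard conditions. Section 3 describes StARS and constructs the models. Section 4 proves the upper and lower bounds, and Section 5 evaluates the lower bound at the default settings.

## 2 Estimating a Graph under the Standard Conditions

We observe $n$ independent Gaussian vectors in $\mathbb R^p$ with covariance $\Sigma$, precision $\Omega=\Sigma^{-1}$ and edge set $E$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and maximum absolute row sum norms. The entrywise norms are $\|\cdot\|_1$ and $|\cdot|_{\max}$.

For $S\succeq0$ and $\lambda>0$, the glasso is
$$\hat\Omega=\arg\min_{K\succ0}\{\operatorname{tr}(SK)-\log\det K+\lambda\|K\|_1\}.$$
Unless stated otherwise, $S$ is the sample covariance of $b$ observations, so $bS$ is Wishart with $b-1$ degrees of freedom. The solution is characterized by
$$\hat W:=\hat\Omega^{-1}=S+\lambda Z,\qquad Z\in\partial\|\hat\Omega\|_1.\tag{2.1}$$
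Hence $\hat W_{ii}=S_{ii}+\lambda$ and $\lambda\|\hat\Omega\|_1\le p$. The problem splits into blocks whenever all entries of $S$ between the blocks have modulus at most $\lambda$ (Mazumder and Hastie, 2012).

For two inputs $S,S'$, monotonicity of the subdifferential gives
$$\langle\hat\Omega-\hat\Omega',\hat W'-\hat W\rangle\le\langle\hat\Omega-\hat\Omega',S'-S\rangle.\tag{2.2}$$
The left side is at least $\|\hat\Omega-\hat\Omega'\|_F^2/(\|\hat\Omega\|\|\hat\Omega'\|)$, so $\hat\Omega$ is Lipschitz in $S\succeq0$.

Suppose that $S$ depends smoothly on a parameter. At almost every parameter value, the derivative $\dot\Omega=-\hat\Omega\dot W\hat\Omega$ vanishes off the support of $\hat\Omega$, and $\dot W=\dot S$ on the support. So for every $y\ne0$ supported on the selected neighbors of $i$,
$$-\langle\dot\Omega,\dot S\rangle=\|\hat\Omega^{1/2}\dot W\hat\Omega^{1/2}\|_F^2\ge\frac{(\sum_jy_j\dot S_{ij})^2}{\hat W_{ii}\,y^T\hat Wy}.\tag{2.3}$$

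Let $T=\{(i,j):\Omega_{ij}\ne0\}$ and $\Gamma=\Sigma\otimes\Sigma$. We call a model **$\kappa$-regular** if:

- (R1) each row of $\Omega$ has at most $\kappa$ nonzero entries, with moduli in $[1/\kappa,\kappa]$;
- (R2) $\|\Sigma\|_\infty\le\kappa$ and $\|\Gamma_{TT}^{-1}\|_\infty\le\kappa$;
- (R3) $\|\Gamma_{T^cT}\Gamma_{TT}^{-1}\|_\infty\le1/2$.

These are the conditions of Ravikumar et al. (2011) with constant parameters, and they are preserved by direct sums. We repeat their recovery argument because our diagonal is penalized.

**Lemma 2.1.** *There is $\lambda_1=\lambda_1(\kappa)>0$ such that, on a $\kappa$-regular model, the glasso selects exactly $E$ whenever $8|S-\Sigma|_{\max}\le\lambda\le\lambda_1$.*

*Proof.* Let $\Delta$ be symmetric and supported on $T$, with $|\Delta|_{\max}\le2\kappa\lambda$. For small $\lambda$, the matrix $\Omega+\Delta$ is positive definite and has the signs of $\Omega$. Its inverse is $\Sigma-\Sigma\Delta\Sigma+R(\Delta)$, with $|R(\Delta)|_{\max}=O(\lambda^2)$. Brouwer's theorem gives such a $\Delta$ with
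$$\Delta_T=\Gamma_{TT}^{-1}\big(R(\Delta)+\Sigma-S-\lambda\operatorname{sign}\Omega\big)_T.$$
This is (2.1) on $T$. Off $T$, (R3) bounds the entries of $(\Omega+\Delta)^{-1}-S$ by $11\lambda/16+O(\lambda^2)<\lambda$. ∎

## 3 Regularization Selection

### 3.1 The Existing Guarantee

Let $\theta_{ij}(\lambda)$ be the probability that the glasso selects $(i,j)$ from $b$ observations. Let $\hat\theta_{ij}(\lambda)$ be the selection frequency over all $\binom nb$ subsamples. Define
$$D_b(\lambda)=\binom p2^{-1}\sum_{i<j}2\theta_{ij}(1-\theta_{ij}),$$
and define $\hat D_b$ in the same way from $\hat\theta$. The variance bound for U-statistics gives $\operatorname{Var}\hat\theta_{ij}\le(b/n)\theta_{ij}(1-\theta_{ij})$, so $(1-b/n)D_b\le\mathbb E\hat D_b\le D_b$.

StARS *accepts* a grid point if $\hat D_b\le\beta$ there and at every larger grid point. It selects the smallest accepted point $\hat\lambda$, with $\hat\lambda=\infty$ if there is none. We use the recommended size $b=\lfloor10\sqrt n\rfloor$. Our results hold whether the final graph is fitted to a random subsample or to all the data.

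Liu et al. assume that some grid point $\lambda'$ has two properties:

- (A1) $\mathbb E\hat D_b\le\beta/2$ at all grid points $\lambda\ge\lambda'$;
- (A2) at all grid points $\lambda\le\lambda'$, the subsample graph contains $E$ with probability tending to one.

### 3.2 A Regular Model with Many Ties

We place $k+1$ variables at each site of a $d$-regular expander. Precision entries at distance $r$ will have order $d^{-r}$, so a penalty of order $d^{-2}$ removes those of longer range. What remains is a matrix $\mathbf L$ with one negative eigenvalue. To restore positive definiteness, the glasso adds weight about 2 to most rows, and we arrange that almost all pairs are tied to receive it. The resulting large eigenvalue of $\hat W$ is analogous to condensation in the spherical model of Berlin and Kac (1952).

We use the graphs of Lubotzky, Phillips and Sarnak (1988). Let $d-1$ and $r$ be primes congruent to 1 modulo 4, with $r$ large and $d-1$ a quadratic non-residue modulo $r$. There is a connected bipartite $d$-regular graph on $N=r(r^2-1)$ sites with girth at least $\frac43\log_dN-1$. Its random walk matrix $P$ has simple eigenvalues $\pm1$, and all others have modulus at most $2/\sqrt d$. By quadratic reciprocity and the prime number theorem for progressions, consecutive admissible values of $N$ have ratio tending to one.

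For a $(k+1)\times(k+1)$ matrix function $F(z)$ with Taylor coefficients $F_r$, define $F(P)$ through the spectral decomposition of $P$. For polynomials it equals $\sum_rF_r\otimes P^r$. The distance between two variables is the distance between their sites.

Let $U$ consist of the first $k$ variables at every site, and let $M=|U|=kN$. Let $\mathcal F$ be the set of ordered pairs in $U\times U$ at distance at least 3. Put
$$u=k^{-1/2}\mathbf 1_k,\qquad v=(\mathbf 1_k^T,\tfrac12)^T,\qquad\gamma=\frac1{4\sqrt k},\qquad a=1+24k,\qquad w(z)=1-az,$$
$$L(z)=\begin{pmatrix}I_k&\gamma wu\\\gamma wu^T&w+\gamma^2w^2\end{pmatrix},\qquad G(z)=L(z)^{-1}=\begin{pmatrix}I_k+\gamma^2wuu^T&-\gamma u\\-\gamma u^T&1/w\end{pmatrix}.$$
The pole of $G$ appears only in its last entry, and this is what produces the ties. Write
$$\mathbf L=L(P),\qquad\mathbf G=G(P),\qquad\mathbf v=v\otimes\mathbf 1_N,\qquad\lambda_0=\frac3{5kd^2}.$$

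**Proposition 3.1.** *Fix $k$, and then a sufficiently large admissible $d$. There are $\kappa,\eta>0$ such that, for every large admissible $N$, some $\kappa$-regular $\Sigma$ has the following properties, where $R=\mathbf G+\lambda_0\mathbf v\mathbf v^T-\Sigma$.*

- *(P1) On the support of $\mathbf L$, $R_{ij}=\lambda_0\operatorname{sign}\mathbf L_{ij}+O(N^{-0.6})$. Outside that support and outside $\mathcal F$, $|R_{ij}|\le3\lambda_0/4$.*
- *(P2) On $\mathcal F$, $\mathbf G_{ij}=0$ and $0\le\Sigma_{ij}\le\lambda_0$. In each row, all but $o(N)$ of these entries are at most $N^{-1-\eta}$.*
- *(P3) For $i\in U$, $\Omega_{ii}\le2$ and $\Sigma_{ii}=\sigma+O(N^{-0.6})$, where $\sigma=1+\gamma^2/k$.*

*Proof.* Until $d$ is fixed, constants are independent of $d$.

*Step 1: an analytic model.* Set
$$y^\circ=\Big(G_0,\ G_1,\ G_2+\tfrac3{5k}(vv^T-\operatorname{sign}L_2)\Big).$$
The $(u,u)$ entry of $y_0^\circ+y_1^\circ z+y_2^\circ z^2$ is
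$$\chi(z)=1+\gamma^2-(\tfrac32+\gamma^2)z+\tfrac35z^2.$$
Its roots are nonreal and have modulus above $1.29$. Let $s(z)=\chi(z)+\delta z^3/(1.1-z)$ for a small $\delta>0$. Two zeros of $s$ are near those of $\chi$. The third is real and near $1.1$, and it exceeds $1.1$ because $(1.1-z)\chi(z)+\delta z^3>0$ on $[0,1.1]$. So $s$ has no zero in some disk $|z|\le\rho$ with $\rho>1.1$.

Let $\Sigma^\circ(z)$ be the identity on $u^\perp\subset\mathbb R^k$. On the span of $u$ and the last coordinate, let it be
$$\begin{pmatrix}s&sh\\sh&sh^2+e^f\end{pmatrix},$$
where the real quadratics $h,f$ are chosen so that its first three Taylor coefficients are $y^\circ$. Its inverse $\Omega^\circ$ is analytic on the closed disk. The determinant $\det\Omega^\circ=e^{-f}/s$ has just one zero there, a simple one at $1.1$.

Let $\Omega(z)$ be any real symmetric matrix polynomial close enough to $\Omega^\circ$ on the disk, and let $\Sigma(z)=\Omega(z)^{-1}$. By Rouché's theorem, $\det\Omega$ has one zero $\rho_1$ in the disk, which is simple, real and near $1.1$. In particular, $\Omega(z)\succ0$ on $[-1,1]$. The residue theorem gives $\Sigma_r=C_*\rho_1^{-r}+O(\rho^{-r})$ uniformly, with the matrix $C_*$ continuous in $\Omega$.

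For $\Omega^\circ$, the leading $k\times k$ blocks of $C_*$ and of all $\Sigma_r$ with $r\ge2$ have positive entries. The residue formula preserves this for large $r$, and continuity preserves it for the finitely many others. Thus
$$\|\Sigma_r\|\le C\,1.05^{-r},\qquad(\Sigma_r)_{ij}>0\quad(r\ge2,\ i,j\le k).\tag{3.1}$$

*Step 2: matching on the tree.* Fix a large degree $m\ge5$. Fix coefficients $\Omega_3,\dots,\Omega_m$ close to those of $\Omega^\circ$ and with no zero entries. For $y$ in a small fixed ball around $y^\circ$, let $(\Omega_0,\Omega_1,\Omega_2)=\iota(y)$ be the first three coefficients of $(y_0+y_1z+y_2z^2)^{-1}$. Step 1 applies to all these polynomials.

Let $\pi_r(j)$ be the $r$-step transition probability between two given vertices at distance $j$ in the $d$-regular tree. It vanishes unless $r-j$ is even and nonnegative. Counting steps away from the target gives $\pi_r(j)\le2^rd^{-(r+j)/2}$, and $\pi_j(j)=d^{-j}$. Hence, for $F\in\{G,\Sigma,\Omega\}$ and $j\le m$,
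$$F[j]:=\sum_rF_r\pi_r(j)=d^{-j}\big(F_j+O(1/d)\big).$$
By Cauchy's estimates, the same holds for derivatives in $y$. So as $d\to\infty$, the maps $y\mapsto(d^j\Sigma[j])_{j\le2}$ and $y\mapsto(d^j\Omega[j])_{j\le2}$ converge in $C^1$ to the identity and to $\iota$.

We impose
$$\Sigma[j]=G[j]+\lambda_0(vv^T-Z_j),\qquad j=0,1,2.\tag{3.2}$$
Here $Z_j$ is symmetric, equals $\operatorname{sign}L_j$ on the support of $L_j$, and has free entries in $(-1/d,1/d)$ elsewhere. The right side times $d^j$ is $y_j^\circ+O(1/d)$. For large $d$, the inverse function theorem gives a solution $y=y^\circ+O(1/d)$ that is $C^1$ in the free entries.

We can make every entry of $\Omega[0],\dots,\Omega[m]$ nonzero. For $j\ge3$ this follows from the choice of $\Omega_j$. For $j\le2$ and positions in the support of $L_j$, it follows from
$$\iota(y^\circ)=\Big(L_0,\ L_1,\ L_2-\tfrac3{5k}L_0(vv^T-\operatorname{sign}L_2)L_0\Big),$$
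whose third matrix has last diagonal entry at least $\gamma^2a^2$. Each remaining entry has nonzero derivative in the corresponding free entry of $Z_j$, because $\partial\iota_j/\partial y_j$ is the negative definite map $X\mapsto-y_0^{-1}Xy_0^{-1}$. So almost every choice of the free entries works.

*Step 3: the finite graph.* Take $\Omega=\Omega(P)$ and $\Sigma=\Sigma(P)$. For $F\in\{G,\Sigma\}$ we have $\|F_r\|\le C(2a)^r$ and $\|F(\pm1)\|\le C$. The eigenprojections of $P$ at $\pm1$ have entries $\pm1/N$. Therefore
$$\Big|F(P)-\sum_{r<g}F_r\otimes P^r\Big|_{\max}\le C(4a/\sqrt d)^g+C(2a)^g/N.$$
First take $g=\lfloor1.3\log_dN\rfloor$. By the girth bound, the entries of $F(P)$ at distance $j\le2$ are $F[j]+O(N^{-0.6})$ when $d$ is large. Next take $g=6$. For large $N$, all entries at distance at least 3 are then $O(d^{-3})$.

Together with (3.1), (3.2) and $\Omega[0]=L_0+O(1/d)$, these estimates give (P1), (P3) and the first part of (P2). For the second part, a ball of radius $\frac12\log_dN$ contains $O(\sqrt N)$ variables. By (3.1), the absolute row sum of $\Sigma$ outside it is $O(N^{-2\eta})$ for some $\eta>0$. So only $O(\sqrt N+N^{1-\eta})$ entries in a row exceed $N^{-1-\eta}$.

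*Step 4: regularity.* The set $T$ consists of all pairs at distance at most $m$. The entries of $\Omega$ there are those of $\Omega[j]$ and do not depend on $N$. This gives (R1).

Put $\Theta=\Omega\otimes\Omega=\Gamma^{-1}$. The norms $\|\Sigma\|_\infty$, $\|\Gamma\|_\infty$ and $\|\Theta\|_\infty$ are bounded independently of $d$. Two random walkers that start more than $m$ apart and end within distance $m$ must make a step from distance $m+1$ to distance $m$. By the girth bound, such a step has probability $1/d$. Since $\Theta$ involves at most $2m$ steps, $\|\Theta_{T^cT}\|_\infty\le C/d$.

With $H=(I-\Gamma_{TT^c}\Theta_{T^cT})^{-1}$, the identity $\Gamma\Theta=I$ gives
$$\Gamma_{TT}^{-1}=\Theta_{TT}H,\qquad\Gamma_{T^cT}\Gamma_{TT}^{-1}=-\Gamma_{T^cT^c}\Theta_{T^cT}H.$$
The first matrix is bounded and the second is $O(1/d)$. This proves (R2) and (R3). ∎

## 4 Theoretical Properties

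We first bound the number of selected edges without assuming sparsity. We then show that the models of Section 3.2 attain this bound with unstable edges.

### 4.1 An Upper Bound

The starting point is that selected entries are rarely much smaller than the noise. The proof uses the Stein–Haff integration by parts, in the spirit of the degrees-of-freedom formula of Zou, Hastie and Tibshirani (2007). In this subsection, constants depend only on $\kappa$.

**Lemma 4.1.** *Let $b$ be large, $p\le b/2$, $\lambda\le2\kappa$ and $i\ne j$. Suppose $\Sigma_{ii},\Sigma_{jj},\Omega_{ii},\Omega_{jj}\le\kappa$. For $h>0$ and $1\le x\le cb$,*
$$\mathbb P(0<|\hat\Omega_{ij}|<h)\le Ch\sqrt b\,\big(\sqrt x\,\theta_{ij}+e^{-x/2}\big)+Ce^{-cb}.$$

*Proof.* Vary $s=S_{ij}=S_{ji}$ with the other entries fixed. By (2.3), $\hat\Omega_{ij}$ is nonincreasing in $s$. Its slope is at most $-1/(32\kappa^2)$ almost everywhere that $\hat\Omega_{ij}\ne0$ and $S_{ii},S_{jj}\le2\kappa$. The last condition fails with probability at most $Ce^{-cb}$.

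The Wishart density vanishes at the boundary, and its logarithmic derivative in $s$ is $V=(b-p-2)(S^{-1})_{ij}-b\Omega_{ij}$. Integrating by parts against $\hat\Omega_{ij}$ clipped to $[-h,h]$ gives
$$\mathbb P(0<|\hat\Omega_{ij}|<h)\le Ch\,\mathbb E\big[|V|\mathbf 1\{\hat\Omega_{ij}\ne0\}\big]+Ce^{-cb}.$$
Let $\Omega_*$ be the $\{i,j\}$ block of $\Omega$. The same block of $(bS)^{-1}$ equals $\Omega_*^{1/2}\mathcal W^{-1}\Omega_*^{1/2}$, where $\mathcal W$ is a standard $2\times2$ Wishart matrix with $b-p+1$ degrees of freedom. Hence $\mathbb EV^2\le Cb$ and $\mathbb P(|V|>C\sqrt{bx})\le Ce^{-x}$. Split the expectation at this level and apply Cauchy–Schwarz to the tail. ∎

**Theorem 4.2 (Edge Count).** *Suppose $\max_i\Sigma_{ii}\le\kappa$, $\|\Omega\|\le\kappa$ and $p\ge2\sqrt b$. For every $\lambda>0$, the expected fraction $\bar\theta(\lambda)$ of selected pairs satisfies*
$$\tfrac12D_b(\lambda)\le\bar\theta(\lambda)\le C(1+1/\lambda)^2\Big(\beta^*+\frac{\log^3p}b\Big).$$

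*Proof.* The first inequality is immediate. Put $\ell=\log p$. We may assume $\ell^3\le cb$, since otherwise the bound is trivial. We may also assume $\lambda\le2\kappa$, since for larger $\lambda$ the graph is empty unless some $S_{jj}>2\kappa$.

*The case $p\le b/2$.* Apply Lemma 4.1 with $x=4\log(p/\sqrt b)$ and $h=1/(2C\sqrt{bx})$. Markov's inequality gives
$$\theta_{ij}\le\tfrac12\theta_{ij}+b/p^2+Ce^{-cb}+\mathbb E|\hat\Omega_{ij}|/h.$$
Now average over pairs and use $\|\hat\Omega\|_1\le p/\lambda$.

*The case $p>b/2$.* Here $\ell\asymp\log(p/\sqrt b)$. We replace integration by parts with a Gaussian change of variables, which is related in spirit to the low-complexity bounds of Eldan and Ledoux (2020).

Write $bS=X^TX$, where $X$ has $\nu=b-1$ independent $N(0,\Sigma)$ rows and columns $x_j$. Given the other columns, $x_i=\mu_i+\varsigma_i\xi_i$, where $\xi_i$ is standard Gaussian and $\varsigma_i^2=1/\Omega_{ii}\in[1/\kappa,\kappa]$. Let $m_0=\lfloor cb/\ell\rfloor$. Standard Gaussian tail bounds give an event $\mathcal A$ of probability at least $1-p^{-2}$ on which:

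- $S_{jj}\le2\kappa$ for all $j$;
- $S_{JJ}\succeq I/(2\kappa)$ for all sets $J$ with $|J|\le m_0$;
- $|\xi_i^Tx_j-\varsigma_i\nu\mathbf 1\{i=j\}|\le C\sqrt{b\ell}$ for all $i,j$.

Fix $i$ and the other columns, and let $f(x_i)=\sum_j\hat\Omega_{ij}x_j$. This is $b/2$ times the gradient of the optimal value of the glasso. Its Jacobian is almost everywhere symmetric and equals $\hat\Omega_{ii}I-H$, where $y^THy=-\frac b2\langle\dot\Omega,\dot S\rangle$ for the direction $\dot x_i=y$. By (2.3), for any set $J$ of neighbors of $i$,
$$H\succeq X_J\hat W_{JJ}^{-1}X_J^T/(2b\hat W_{ii}).$$
On $\mathcal A$, at least half the eigenvalues of $\hat W_{JJ}$ are at most $8\kappa$. So $H\succeq0$ has at least $\frac12\min(\deg i,m_0)$ eigenvalues above a constant $c$.

Let $r_i=\sum_j|\hat\Omega_{ij}|$. Fix $r\ge1$ and put $\delta=\sqrt{\ell/b}/r$. For two values $x,x'$ of the $i$th column,
$$\langle f(x)-f(x'),x-x'\rangle=\tfrac b2\langle\hat\Omega-\hat\Omega',S-S'\rangle+\tfrac12(\hat\Omega_{ii}+\hat\Omega_{ii}')|x-x'|^2.$$
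The first term is nonpositive by (2.2). Thus $x\mapsto x-\delta f(x)$ is injective on $\mathcal A_r=\mathcal A\cap\{r_i\le r\}$. The area formula gives
$$\mathbb E\Big[\mathbf 1_{\mathcal A_r}\det\big((1-\delta\hat\Omega_{ii})I+\delta H\big)\exp\Big(\frac{\delta\xi_i^Tf}{\varsigma_i}-\frac{\delta^2|f|^2}{2\varsigma_i^2}\Big)\Big]\le1.$$
On $\mathcal A_r$, the exponent is at least $\delta\nu\hat\Omega_{ii}-C\ell$. The determinant is at least $e^{-\delta\nu\hat\Omega_{ii}-\ell}\det(I+\delta H)$. Hence $\mathbb E[\mathbf 1_{\mathcal A_r}\det(I+\delta H)]\le e^{C\ell}$.

Apply Markov's inequality and a union bound over $i$ and dyadic $r\le2\sqrt b$. With probability at least $1-2p^{-2}$,
$$\min(\deg i,m_0)\le C(1+r_i)\sqrt{b\ell}\quad\text{for all }i,$$
the case $r_i>\sqrt b$ being trivial. The left sides sum to at most $\Xi=C(1+1/\lambda)p\sqrt{b\ell}$. At most $\Xi/m_0$ vertices have degree above $m_0$, so there are at most $\Xi+(\Xi/m_0)^2$ edges. Divide by $\binom p2$. ∎

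### 4.2 A Matching Lower Bound

We now take the model of Proposition 3.1 and the penalty $\lambda_0$. Through Theorem 4.5, $C$ and $c$ are absolute constants, while $O(\cdot)$ and $o(\cdot)$ may depend on $k$ and $d$. Put $e=\mathbf 1_U/\sqrt M$ and $\Pi=ee^T$. The key lemma says that on $\mathcal F$ the glasso is close to one-sided soft thresholding.

**Lemma 4.3.** *Let $S\succeq0$ and $t$ satisfy $|S-\Sigma|_{\max}\le N^{-0.9}$ and $|t|\le N^{-0.9}$. Define $A_{ij}=(t-S_{ij})_+$ on $\mathcal F$ and $A_{ij}=0$ elsewhere. Suppose $A=\bar A+F$, with both terms symmetric and supported on $U\times U$, and*
$$\|\bar A-2\Pi\|_\infty=o(1),\qquad\|F\|\le N^{-0.3},\qquad\max_i\Big|\sum_jF_{ij}\Big|=o(1).$$
*Then, for large $N$,*
$$\sum_{\mathcal F}A_{ij}|\hat\Omega_{ij}-A_{ij}|\le\frac Ck\|A\|_F^2,\qquad\sum_{\mathcal F}|\hat\Omega_{ij}-A_{ij}|\le\frac CkM\|A\|_F^2.\tag{4.1}$$

*Proof.* The row sums of $A$ on $U$ are $2+o(1)$, so $\|A\|_F\ge1$. Call a matrix *negligible* if its spectral norm is $o(1)$ and its Frobenius norm is $o(\|A\|_F)$. Each of these two properties survives restriction to $U\times U$ or to a bounded-degree pattern, and hence restriction to $\mathcal F$.

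*Step 1: restoring positive definiteness.* Since $L(z)\succ0$ exactly when $w(z)>0$, the matrix $\mathbf L$ has exactly one negative eigenvalue, coming from $z=1$. From $\gamma^2w(1)=-3/2$ we get
$$\mathbf Ge=-\mathbf v/(2\sqrt M),\qquad e^T\mathbf Ge=-1/2.$$
Put $c_0=\lambda_0+t-2/M$ and $\alpha=2/(1-1/(2Mc_0))$. Then $\alpha>2$ and $\alpha\to2$. Adding $\alpha\Pi$ multiplies $\det\mathbf L$ by $1-\alpha/2<0$, so $\mathbf L+\alpha\Pi\succ0$. The Sherman–Morrison formula gives
$$(\mathbf L+\alpha\Pi)^{-1}=\mathbf G+c_0\mathbf v\mathbf v^T.$$

*Step 2: equalizing the row sums.* Work on $U$ in the norm $\|\cdot\|_\infty$. The matrix $F$ is bounded, $F\Pi$ and $\Pi F$ are $o(1)$, and $\|F^2\|_\infty\le\sqrt M\|F\|^2=o(1)$. So $A^2=4\Pi+o(1)$ and $A^3=8\Pi+o(1)$, whence
$$(2I+A)(8I-4A+A^2)=16I+o(1).$$
It follows that $(\operatorname{diag}(A\mathbf 1)+A)x=\alpha\mathbf 1-A\mathbf 1$ has a solution with $\max_i|x_i|=o(1)$. Set $B_{ij}=A_{ij}(1+x_i+x_j)$. Then $B$ has the signs of $A$, its row sums on $U$ equal $\alpha$, and $B-A$ is negligible. The matrix $B_0=B-\alpha\Pi$ satisfies
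$$B_0\mathbf v=0,\qquad\|B_0\|=o(1),\qquad\|B_0\|_F\le\|B\|_F,\qquad|B_0|_{\max}=O(N^{-0.9}).$$

Let $\tilde\Omega=\mathbf L+B$. We have $(\mathbf L+\alpha\Pi)^{-1}B_0=\mathbf GB_0$, which has norm $o(1)$. So $\tilde\Omega\succ0$, and a Neumann series gives
$$\tilde W:=\tilde\Omega^{-1}=\mathbf G+c_0\mathbf v\mathbf v^T-\mathbf GB_0\mathbf G+Q$$
with $Q$ negligible.

*Step 3: the residual in (2.1).* Define $Z=\operatorname{sign}\mathbf L$ on the support of $\mathbf L$. On $\mathcal F$, put $Z_{ij}=1-(S_{ij}-t)_+/\lambda_0$. Elsewhere, put $Z=(\tilde W-S)/\lambda_0$. Entrywise, $\tilde W-S=R+o(1)$, so (P1) and (P2) show that $Z\in\partial\|\tilde\Omega\|_1$.

Let $\mathcal E=\tilde W-S-\lambda_0Z$. The columns of $\mathbf G$ indexed by $U$ form a matrix with bounded absolute row sums, so $|\mathbf GB_0\mathbf G|_{\max}=O(N^{-0.9})$. On the support of $\mathbf L$, which has bounded degree, we therefore have $\mathcal E_{ij}=Q_{ij}+O(N^{-0.6})$. This part is negligible. On $\mathcal F$,
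$$\mathcal E=A-2\Pi-\mathbf GB_0\mathbf G+Q=B_0-\mathbf GB_0\mathbf G+\text{negligible}.$$
Now $\mathbf G_{UU}-I$ is the sum of a matrix of norm at most $2\gamma^2=1/(8k)$ and a bounded matrix of rank two, coming from $z=\pm1$. The rank-two part contributes a negligible term. Thus $\mathcal E=\mathcal E_1+\text{negligible}$, where $\mathcal E_1$ is supported on $U\times U$, $\|\mathcal E_1\|=o(1)$ and $\|\mathcal E_1\|_F\le\|A\|_F/k$.

We have $\|\tilde\Omega_{UU}\|\le4$ and $\|\tilde\Omega\|=O(1)$. So $\mathcal E'=\tilde\Omega^{1/2}\mathcal E\tilde\Omega^{1/2}$ satisfies $\|\mathcal E'\|\le1/4$ and $\|\mathcal E'\|_F\le5\|A\|_F/k$.

*Step 4: comparison with the solution.* Let $\mu_l>-1$ be the eigenvalues of $\tilde W^{1/2}(\hat\Omega-\tilde\Omega)\tilde W^{1/2}$. Let $\varepsilon_l$ be the diagonal entries of $\mathcal E'$ in its eigenbasis. Since $\tilde\Omega$ satisfies (2.1) for the input $S+\mathcal E$, inequality (2.2) reads
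$$\sum_l\frac{\mu_l^2}{1+\mu_l}\le\sum_l\mu_l\varepsilon_l.$$
Put $\phi(\mu)=\min(\mu^2,|\mu|)$. The left side is at least $\frac12\sum\phi(\mu_l)$, and $\mu_l\varepsilon_l\le\phi(\mu_l)/4+\varepsilon_l^2$. Hence $\sum\phi(\mu_l)\le100\|A\|_F^2/k^2$.

Split the spectrum at $\mu=1$ and use $\|\tilde\Omega_{UU}\|\le4$ again. This gives $\hat\Omega_{UU}-I-A_{UU}=\Delta_1+\Delta_2$, where
$$\|\Delta_1\|_F\le C\|A\|_F/k,\qquad\Delta_2\succeq0,\qquad\operatorname{tr}\Delta_2\le C\|A\|_F^2/k^2.$$
Both bounds in (4.1) follow from Cauchy–Schwarz for $\Delta_1$ and from $2|(\Delta_2)_{ij}|\le(\Delta_2)_{ii}+(\Delta_2)_{jj}$. ∎

**Theorem 4.4 (Nearly Complete Before Correct).** *For every $\epsilon>0$ there are $\kappa,\lambda_0,\lambda_1>0$ such that, for all large $p$, some $\kappa$-regular model has the following property. With input $S=\Sigma$, the glasso selects at least $(1-\epsilon)\binom p2$ edges at $\lambda_0$, and selects exactly $E$ for every $0<\lambda\le\lambda_1$.*

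*Proof.* Apply Lemma 4.3 with $S=\Sigma$, $t=2/M$ and $F=0$. By (P2), $A_{ij}\le2/M$, and $A_{ij}=(2-o(1))/M$ for all but $o(M)$ entries in each row of $A_{UU}$. In particular, $\|A\|_F\le2$. By the first bound in (4.1), at most $CM^2/k$ of these pairs are unselected.

Take $k$ large and the largest admissible $N$ with $(k+1)N\le p$. Pad the model with $o(p)$ independent variables. The last assertion is Lemma 2.1. ∎

Sampling noise breaks the ties, so that different subsamples place the added weight on different pairs. Let $\zeta$ be standard normal. For $x>0$, define $\tau(x)$ and $q(x)$ by
$$\mathbb E(\zeta-\tau(x))_+=2/x,\qquad q(x)=\mathbb P(\zeta>\tau(x)).$$

**Theorem 4.5 (Early Stopping).** *For every $\epsilon>0$ there are $\kappa,\lambda_0>0$ with the following property. Let $n\to\infty$ with $p\ge2\sqrt b$ and $\log p=o(b)$. There is a sequence of $\kappa$-regular models on which, with probability tending to one:*

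*(a) both $D_b(\lambda_0)$ and $\hat D_b(\lambda_0)$ exceed*
$$c\,\frac{\sqrt{b\log(\min(p,b)/\sqrt b)}}p;$$

*(b) if $p\le100\sqrt b$, both also exceed $2q(1-q)-\epsilon$, where $q=q(p/\sqrt b)$;*

*(c) at every $\lambda\ge\lambda_0$, the glasso misses at least a $1-\epsilon$ fraction of $E$.*

*Consequently, suppose the grid contains $\lambda_0$ and $\beta$ is at most an applicable bound in (a) or (b). Then StARS misses at least a $1-\epsilon$ fraction of the true edges with probability tending to one.*

*Proof.* First consider one copy of the model, with $1.9\sqrt b\le M\le b^{0.51}$. Evaluate $\tau$ and $q$ at $\sigma M/\sqrt b$. Put $t=-\sigma\tau/\sqrt b$ and $\bar\tau=\tau+2$. Then $\tau\ge-1$, and Gaussian tail estimates give $\mathbb E(\zeta-\tau)_+^r\asymp q/\bar\tau^r$ for $r=1,2$. Therefore
$$Mq\asymp\bar\tau\sqrt b\asymp\sqrt{b\log(M/\sqrt b)},\qquad cb^{-0.01}\le q\le0.85.\tag{4.2}$$

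*Step 1: the entries of $A$.* Take a pair in $\mathcal F$ with $\Sigma_{ij}\le N^{-1-\eta}$. The variable $-\sqrt bS_{ij}/\sigma$ is a normalized sum of independent products of Gaussians, with mean $O(N^{-\eta})$ and variance $1+O(N^{-0.6})$. The nonuniform Berry–Esseen inequality bounds its normal approximation error at $z$ by $Cb^{-1/2}(1+|z|)^{-3}$. Since $\tau=O(\sqrt{\log N})$, (4.2) gives, for each fixed $x>0$,
$$\mathbb P(A_{ij}>0)\sim q,\qquad\mathbb EA_{ij}\sim\frac2M,\qquad\mathbb EA_{ij}^2\le\frac C{M^2q},$$
$$\mathbb P\Big(0<A_{ij}\le\frac x{Mq}\Big)\le(Cx+o(1))q.$$

The upper bounds on the two moments also hold for the other pairs in $\mathcal F$. If $0\le\Sigma_{ij}\le N^{-0.3}$, the variance estimate is unchanged and the shift in mean only lowers the Gaussian moments. If $\Sigma_{ij}>N^{-0.3}$, then $A_{ij}=0$ except with superpolynomially small probability. Hence
$$\|\mathbb EA-2\Pi\|_\infty=o(1),\qquad\mathbb E\|A\|_F^2\le C/q.$$

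*Step 2: concentration.* For a locally Lipschitz function $g$ of a standard Gaussian vector and $r\ge2$, we have $\|g-\mathbb Eg\|_{L^r}\le C\sqrt r\,\|\,|\nabla g|\,\|_{L^r}$ (Pisier, 1986). Write $bS=\Sigma^{1/2}Y^TY\Sigma^{1/2}$ with $Y$ standard Gaussian. A function of $S$ that is 1-Lipschitz in Frobenius norm has gradient at most $2\|\Sigma\|\|Y\|/b$ in $Y$. Its centered $L^r$ norm is therefore $O(\sqrt{r/b})$ for $r\le b$.

Put $F=A-\mathbb EA$. Apply this bound with $r=M$ to the quadratic forms of $A$ on a $1/4$-net of the sphere. Apply it with $r=\log b$ to the row sums of $A$ and the entries of $S$. With probability at least $1-1/b$,
$$\|F\|=O(\sqrt{M/b}),\qquad\max_i\Big|\sum_jF_{ij}\Big|=O(\sqrt{M\log b/b}),\qquad|S-\Sigma|_{\max}=O(\sqrt{\log b/b}).$$
Since $M\le b^{0.51}$, Lemma 4.3 applies on this event. The exceptional probability is $o(q)$.

*Step 3: selection probabilities.* Take $x=k^{-1/3}$. By the first bound in (4.1), the expected number of unselected pairs with $A_{ij}>x/(Mq)$ is at most $CM^2q/(kx^2)+o(M^2q)$. With Step 1, this gives
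$$\sum_{\mathcal F}(q-\theta_{ij})_+\le Ck^{-1/3}qM^2.$$

A selected pair with $A_{ij}=0$ has either $0<|\hat\Omega_{ij}|<x/\sqrt b$ or $|\hat\Omega_{ij}-A_{ij}|\ge x/\sqrt b$. By (P3), Lemma 4.1 applies with $\kappa=2$, so the first event has probability at most $Cx+o(1)$. By (4.1) and (4.2), the expected number of pairs of the second kind is at most $CM^2/(kx)+o(M^2)$. Hence
$$\sum_{\mathcal F}(\theta_{ij}-q)_+\le Ck^{-1/3}M^2.$$
Since $\theta(1-\theta)\ge q(1-q)-(q-\theta)_+-q(\theta-q)_+$, we conclude that
$$\sum_{\mathcal F}2\theta_{ij}(1-\theta_{ij})\ge(1-Ck^{-1/3})\,2q(1-q)M^2.\tag{4.3}$$

*Step 4: assembling the model.* Fix $k$ large. Take the largest admissible $N$ with $(k+1)N\le\min\{(1-1/k)p,b^{0.51}\}$. Place as many independent copies as fit in $(1-1/k)p$ variables.

Fill the remaining variables, apart from boundedly many isolated ones, with independent cliques of a fixed size and covariance $I+(\lambda_0/2)\mathbf 1\mathbf 1^T$. Choose that size so large that the cliques contain a $1-\epsilon$ fraction of $E$. The direct sum is $\kappa$-regular for a constant $\kappa$.

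Since $\log p=o(b)$, we have $|S-\Sigma|_{\max}<\lambda_0/2$ except with probability exponentially small in $b$. The same holds for the full sample. On this event, for every $\lambda\ge\lambda_0$, the glasso splits over the copies and isolates all clique variables. This proves (c), and it shows that (4.3) holds for each copy in the full model.

Sum (4.3) over the copies and use (4.2). This gives $D_b(\lambda_0)\ge cMq/p$, which is (a) for $D_b$. If $p\le100\sqrt b$, there is one copy and $|\sigma M/p-1|\le C/k$. So (b) holds for $D_b$ when $k$ is large.

Finally, $\mathbb E|\hat\theta_{ij}-\theta_{ij}|\le\sqrt{b/n}=o(q)$. Markov's inequality, applied to the sum over the copies of $\mathcal F$, transfers both bounds to $\hat D_b$. ∎

For these models, grids and cut points, (A1) forces $\lambda'>\lambda_0$ while (A2) forces $\lambda'<\lambda_0$. The two assumptions are therefore incompatible, although Lemma 2.1 gives exact recovery further along the path.

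The particular value of $\lambda_0$ is unimportant, because multiplying $\Sigma$ and $\lambda$ by the same number leaves the selection probabilities unchanged. After enlarging $\kappa$, the theorem applies to any deterministic sequence of grids that meet a fixed compact subset of $(0,\infty)$.

**Theorem 4.6 (The Smallest Safe Cut Point).** *Let $2\sqrt b\le p\le b^{3/2}/\log^3b$, and let the grid have size polynomial in $n$.*

*(a) For all $\kappa,\lambda_*>0$ there is $C_1$ such that, if $\beta\ge C_1\beta^*$, StARS accepts every grid point in $[\lambda_*,\infty)$ with probability tending to one, uniformly over $\kappa$-regular models. If also the grid meets $[\lambda_*,\lambda_1(\kappa)]$ and has no point below $C_1\sqrt{\log p/b}$, then StARS returns exactly $E$ with probability tending to one.*

*(b) Take $\epsilon,\kappa,\lambda_0,c$ as in Theorem 4.5. If the grid contains $\lambda_0$ and $\beta\le c\beta^*$, then on some $\kappa$-regular models StARS misses at least a $1-\epsilon$ fraction of $E$ with probability tending to one.*

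*Proof.* In this range, $\log(\min(p,b)/\sqrt b)\ge\frac12\log(p/\sqrt b)$. So (b) follows from Theorem 4.5, on decreasing the absolute constant $c$.

For (a), Theorem 4.2 gives $\bar\theta(\lambda)\le C_2\beta^*$ for all $\lambda\ge\lambda_*$. Also $\hat D_b(\lambda)\le2V$, where $V$ is the fraction of selected pairs averaged over subsamples. This is a U-statistic with kernel in $[0,1]$. With $r=\lfloor n/b\rfloor$, the blocking argument of Hoeffding (1963) gives $\mathbb Ee^{rV}\le\exp\{r(e-1)\bar\theta\}$. Therefore
$$\mathbb P(V>3C_2\beta^*)\le e^{-rC_2\beta^*}.$$
Since $r\beta^*$ is at least a constant times $\log^3b$, a union bound over the grid proves acceptance. Exact recovery follows from Lemma 2.1 and the Gaussian tail bound on $|S-\Sigma|_{\max}$. ∎

The inequality $\hat D_b\le2V$ also shows the cost of a safe cut point. The instability cannot exceed $\beta$ until the subsample graphs have average degree above $\beta(p-1)/2$. A cut point that is safe for all regular models therefore cannot trigger before the average degree has order $\sqrt{b\log(p/\sqrt b)}$, although the true degree is bounded.

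## 5 Numerical Values

Table 1 evaluates the bound in Theorem 4.5(b). The entries come from the Gaussian formula for $q$ and are not simulations.

**Table 1.** Instability attained, up to $\epsilon$, by regular models.

| $p/\sqrt b$ | 2 | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|
| $q$ | 0.82 | 0.50 | 0.31 | 0.18 | 0.087 | 0.048 |
| $2q(1-q)$ | 0.30 | 0.50 | 0.43 | 0.30 | 0.16 | 0.09 |

Since $q$ is monotone, $2q(1-q)>0.09$ throughout $2\sqrt b\le p\le100\sqrt b$. The default $\beta=0.05$ thus fails on this whole range. At $p\sim2\sqrt{2\pi b}$ we have $q\to1/2$, so each fixed $\beta<1/2$ fails for a suitable $\kappa$.

## 6 Conclusions

The conditions that make the glasso consistent control only the small-penalty end of its path. StARS must also pass through the constant penalties, where a regular model can produce many unstable false edges. For $2\sqrt b\le p\le b^{3/2}/\log^3b$, we have determined the worst-case order of this instability, and with it the smallest cut point that avoids early stopping.

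The examples are tuned to one penalty and have very large constants. They rule out a general theorem, but do not show that failure is common in practice. We have not treated $p<2\sqrt b$ or the use of sample correlations as input. For $p$ well above $b^{3/2}$, our lower bound still holds as long as $\log p=o(b)$, but our upper bound no longer matches it.
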